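# One Price versus Two: Truthful Strongly-Budget-Balanced Double Auctions in Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SBBA mechanism of Segal-Halevi, Hassidim and Aumann (2016) balances the budget of a truthful double auction by using a single price. It sometimes excludes a random seller, so it loses a typical deal where McAfee's mechanism loses the least valuable one. We ask whether this loss is caused by budget balance or by the single price. We study $n$ buyers and $n$ sellers with independent values, identically distributed on each side, whose densities on $[0,1]$ are bounded above and away from zero. Mechanisms must be truthful and individually rational for every outcome of their coins, with no payments to or from non-traders. We prove that every such single-price mechanism, even one that knows the distributions, loses $\Omega(1)$ expected gain-from-trade as $n\to\infty$. We then give a deterministic strongly-budget-balanced mechanism that uses two prices, does not know the distributions, and has expected loss at most $(\log n)^{2+o(1)}/n$.

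## 1 Introduction

Consider $n$ sellers who each own one item and $n$ buyers who each want one. The items are identical and the values are private. Sort the buyers as $b_1\ge\dots\ge b_n$ and the sellers as $s_1\le\dots\le s_n$, and let $k$ be the number of indices with $s_i\le b_i$. The first $k$ buyers are *expensive*, the first $k$ sellers are *cheap*, and together they are the *efficient* traders.

The optimal gain-from-trade is $\sum_{i\le k}(b_i-s_i)$. The *loss* of a mechanism is the amount by which the traders' total gain falls short of it. By the theorem of Myerson and Satterthwaite [8], some loss is unavoidable in a truthful, voluntary and unsubsidized market.

### 1.1 The SBBA Mechanism

McAfee's mechanism [7] cancels at most the last efficient deal, but the auctioneer may keep part of the money. SBBA [12] leaves all the money with the traders by using the single price $\min(s_{k+1},b_k)$. When this price is $b_k$, it excludes buyer $k$ and a random cheap seller.

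Each mechanism cancels at most a $1/k$ fraction of the optimum in expectation. In a random market, however, the canceled deals are very different.

**Example 1.** Let all values be independent and uniform on $[0,1]$. The last efficient deal is worth $O(1/n)$ in expectation. SBBA holds its lottery when the $n$-th highest of the $2n$ values belongs to a buyer, which has probability $1/2$. The excluded buyer's value is then about $1/2$, and the excluded seller's value averages about $1/4$. So the expected loss of SBBA tends to $1/8$. ∎

Must a strongly-budget-balanced auction turn away a trader who has much to gain? We show that in random markets the answer depends on the number of prices.

### 1.2 Our Results

Call a mechanism **admissible** if it has the following properties for every outcome of its coins.

- It is **truthful**: reporting the true value is a dominant strategy.
- It is **individually rational**: nobody trades at a price worse than his report, and a non-trader neither pays nor receives money.
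- It is **strongly budget-balanced**: as many items are bought as are sold, and the buyers' total payment equals the sellers' total receipt.

It is **single-price** if in each run all payments and receipts are equal. The price may depend on the reports and the coins in any way. SBBA is admissible and single-price.

A market is **$A$-regular** if all values are independent, the buyers' values have distribution $F$, the sellers' values have distribution $G$, and both are distributions on $[0,1]$ with densities between $1/A$ and $A$. For such markets, with $A$ fixed and $n$ large, we prove two results.

- **One price.** Every admissible single-price mechanism has expected loss at least a positive constant (Theorem 1). The expected loss of SBBA is at most 1, so in every regular market it is optimal in this class up to a constant factor.
- **Two prices.** A deterministic admissible mechanism with two prices has expected loss $O(\log^2 n/n)$ if $A$ is known, and at most $(\log n)^{2+o(1)}/n$ otherwise (Theorem 2). This guarantee is an average over the values. We claim no worst-case ratio.

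Section 2 reviews earlier work. Section 3 proves the lower bound, and also shows that a single price can halve the loss in Example 1. Section 4 presents the two-price mechanism.

## 2 Related Work

### 2.1 Convergence to efficiency

Rustichini, Satterthwaite and Williams [10] study trade at a single market-clearing price. This is not truthful, but for smooth distributions its symmetric Bayesian equilibria with trade lose only $O(1/n)$. In the uniform market, every incentive-compatible, individually rational, budget-balanced mechanism loses $\Omega(1/n)$ [11]. Theorem 2 therefore cannot be improved by more than logarithmic factors.

Tatur [14] attains the rate $1/n$ in dominant strategies, using a prior-dependent fee that balances the budget in expectation. Gonen and Segal-Halevi [4] extend SBBA to multi-sided markets and retain its lottery.

The table compares these guarantees in the uniform market.

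| Mechanism | Truthful | Budget | Prices | Expected loss |
|---|---|---|---|---|
| Market clearing [10] | No | Balance | 1 | $\Theta(1/n)$ |
| McAfee [7] | Yes | Surplus | 2 | $\Theta(1)$, counting the surplus |
| Transaction fee [14] | Yes | Balance in expectation | 2 | $\Theta(1/n)$ |
| SBBA [12] | Yes | Balance | 1 | $\Theta(1)$ |
| Any admissible (Theorem 1) | Yes | Balance | 1 | $\Omega(1)$ |
| Section 4 (Theorem 2) | Yes | Balance | 2 | $O(\log^2 n/n)$ |

### 2.2 Structure of truthful exchange

Hagerty and Rogerson [5] show that robust bilateral trade essentially amounts to a posted price. Barberà and Jackson [2] prove a related rigidity result for exchange economies. Peng [9] bounds the worst-case volume of truthful uniform-price mechanisms for automated market makers.

The work closest to Theorem 1 is by Yoon [15]. He studies deterministic admissible single-price mechanisms, and proves that they are generalized posted prices under a non-bossiness assumption. SBBA violates that assumption. Theorem 1 is quantitative, and assumes neither non-bossiness nor anonymity.

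Our mechanism borrows two ideas. Its first step is a clock-style elimination, as in [7, 3, 6]. Later, two groups set each other's terms, as in random sampling [1, 13]. Here the groups exchange counts rather than prices, so that with high probability their imbalances cancel exactly.

## 3 The Cost of a Single Price

**Theorem 1.** *For every $A\ge1$ there are $c>0$ and $n_0$ such that, in every $A$-regular market with $n\ge n_0$, every admissible single-price mechanism has expected loss at least $c$.*

We suppose that traders with extreme values almost always trade. We show that some willing trader must then be turned away with constant probability. We then show that his value can be neither far from the margin nor near it.

### 3.1 Preliminaries

Throughout, $c$ and $C$ denote positive constants that depend only on $A$, and mechanisms are measurable. Every statement about sellers has a *mirror image* about buyers, obtained by reflecting the values and exchanging the roles.

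Sort all the values as $w_1<\dots<w_{2n}$. The cheap sellers are the sellers among the $n$ lowest values, and the expensive buyers are the buyers among the $n$ highest.

Let $\delta=1/(8A)$. A seller with value below $\delta$, or a buyer with value above $1-\delta$, is **deep**. Each trader is deep with probability at least $\delta/A$. A profile is **typical** if

- $w_r\in[2\delta,1-2\delta]$ whenever $|r-n|\le n/4$, and
- each side has at least $\delta n/(2A)$ deep traders.

By Chernoff's bound, a profile is atypical with probability $e^{-\Omega(n)}$. All random variables in this section are polynomially bounded, so such events contribute $o(1)$ to their expectations.

Partition $[0,1]$ into $n$ *cells* of length $1/n$. For an integer $\rho\ge0$, let $\mathcal J_\rho$ be the set of cells that meet $[w_{n-\rho},w_{n+\rho}]$, and let $M_\rho$ be the number of traders in these cells.

**Lemma 1.** *Fix $\rho$ and $0<\varepsilon\le1/2$. The following hold for large $n$.*

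*(a) $\Pr[w_{n+1}-w_n>6/n]\ge c$.*

*(b) If $\rho\ge1$, then $\Pr[w_{n+1}-w_{n+1-\rho}\le\sqrt\rho/n]\le C/\sqrt\rho$.*

*(c) $\mathbb E|\mathcal J_\rho|$ and $\mathbb E M_\rho^4$ are bounded independently of $n$.*

*(d) Let $\theta=w_{n+1-\rho}$ and*
$$W=\sup_{t\le\theta}\Big[(1-\varepsilon)n\big(G(\theta)-G(t)\big)-\#\{\text{sellers in }(t,\theta)\}\Big].$$
*Then $\mathbb E W^2\le C_\varepsilon$, where $C_\varepsilon$ depends only on $A$ and $\varepsilon$.*

*Proof.* Condition on $w_r\in[\delta,1-\delta]$ and on which traders lie on each side of it. The other values are then independent, each truncated to its side, with densities between $1/A$ and $A^2/\delta$.

For (a), the $n$ values above $w_n$ all avoid a given interval of length $6/n$ with probability at least $(1-C/n)^n$.

For (b), the expected number of values within $\sqrt\rho/n$ below $w_{n+1}$ is at most $C\sqrt\rho$. Apply Markov's inequality.

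For (c), each of the $2\rho$ spacings has mean $O(1/n)$. The number of values within $1/n$ beyond either end of $[w_{n-\rho},w_{n+\rho}]$ is dominated by $\mathrm{Bin}(2n,C/n)$.

For (d), by the Dvoretzky–Kiefer–Wolfowitz inequality at least $(1-\varepsilon/2)nG(\theta)$ sellers lie below $\theta$, except with exponentially small probability. Condition on $\theta$ and on such a set of sellers. If $W>x$, then for some integer $j\ge0$ the interval that ends at $\theta$ and has $G$-mass $(j+x)/((1-\varepsilon)n)$ contains at most $j$ sellers. This count is binomial with mean at least $(1+\varepsilon/2)(j+x)$. So the conditional probability of $W>x$ is at most $\sum_{j\ge0}e^{-c\varepsilon^2(j+x)}$, which gives the bound. ∎

A randomized admissible mechanism is a distribution over deterministic ones, so it suffices to treat a deterministic mechanism. Let $p=p(v)$ be its price at the profile $v$, with $p=1/2$ if nobody trades.

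By truthfulness, a trader $z$ gets the same price at all reports with which he trades. Call it his *critical price* $P_z(v)$. If he never trades, set it to $+\infty$ for a buyer and $-\infty$ for a seller. We use three facts:

- $P_z(v)$ does not depend on the value of $z$.
- He trades if $P_z(v)$ is strictly better than his value, and does not trade if it is strictly worse.
- If he trades, then $P_z(v)=p(v)$.

A trader is **rationed** if he does not trade although $p$ is strictly better than his value.

Let $\eta$ be the expected number of deep traders who do not trade. The optimum equals $\sum_i(b_i-w_n)_++\sum_i(w_n-s_i)_+$. The realized gain is at most the same sum restricted to those who trade. Hence the expected loss is at least $\delta\eta-o(1)$.

Suppose that Theorem 1 is false. Then there is a sequence of $A$-regular markets and mechanisms with $n\to\infty$ and $\eta\to0$. **In Sections 3.2–3.4 we work along this sequence.**

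Write $v[z\to y]$ for the profile in which the value of $z$ is replaced by $y$. By independence, every function $\Phi\ge0$ satisfies
$$\mathbb E\sum_{\text{deep sellers }z}\int\Phi\big(v[z\to y],z\big)\,dG(y)\;=\;G(\delta)\,\mathbb E\sum_{\text{sellers }z}\Phi(v,z).\tag{1}$$
This is a finite analogue of the Mecke formula for Poisson processes.

### 3.2 Somebody is rationed

Let $R$ be the event that some efficient trader is rationed and his value differs from $p$ by more than $1/n$.

**Lemma 2.** $\liminf\Pr[R]>0$.

*Proof.* By Lemma 1(a) and $\eta\to0$, with probability at least $c$ the profile is typical, all deep traders trade, and $w_{n+1}-w_n>6/n$. Let $m=(w_n+w_{n+1})/2$. Passing to the mirror image if necessary, we may assume that these conditions and $p\le m$ hold on an event $\Gamma$ of probability at least $c/2$.

Take $v\in\Gamma$, a deep seller $z$ and $y\in(m,m+1/n)$. Let $u=v[z\to y]$. The efficient traders in $u$ are the same as in $v$, and $z$ now has the $n$-th lowest value. He does not trade at $u$, because $P_z=p(v)<y$. There are two cases.

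**Case 1:** $p(u)>y+1/n$. Then $z$ shows that $u\in R$.

**Case 2:** $p(u)\le y+1/n$. Then $p(u)<w_{n+1}-1/n$, so only the $k-1$ other cheap sellers can trade. Some expensive buyer does not trade, and he shows that $u\in R$.

Apply (1) to the indicator that $u\in R$ and $z$ has the $n$-th lowest value in $u$. It gives
$$\Pr[R]\ \ge\ \Pr[\Gamma]\cdot\frac{\delta n}{2A}\cdot\frac1{An},$$
which is bounded away from zero. ∎

### 3.3 Rationing far from the margin is rare

Let $X_\rho$ be the number of rationed sellers among the $n-\rho$ lowest values.

**Lemma 3.** $\lim_{\rho\to\infty}\limsup_n\mathbb E X_\rho=0$.

*Proof.* Fix $\rho$ and $\varepsilon$. Let $\theta=w_{n+1-\rho}$ and $\Delta=(G(\theta)-G(p))_+$, and put
$$U=n\,\mathbb E(p-w_n)_+,\qquad V=n\,\mathbb E(w_{n+1}-p)_+ .$$

*Step 1: an upper bound on $\mathbb EX_\rho$.* For a seller $z$, let $\theta_z$ be the $(n-\rho)$-th lowest of the other values. He lies below $\theta$ if and only if he lies below $\theta_z$, and in that case $\theta_z=\theta$. Given the other values, the probability that he lies below $\theta$ and does not trade is therefore
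$$\varphi_z=\big(G(\theta_z)-G(P_z)\big)_+ .$$
This quantity is independent of his own value, so $\mathbb E\varphi_z=\mathbb E[\varphi_z\mathbf 1\{z\text{ is deep}\}]/G(\delta)$.

If $z$ is deep and trades in a typical profile, then $\varphi_z=\Delta$. In all cases $\varphi_z\le1$. There are at most $(1+\varepsilon)nG(\delta)$ deep sellers, except with exponentially small probability. So the expected number of non-trading sellers below $\theta$ is at most
$$(1+\varepsilon)n\,\mathbb E\Delta+\eta/G(\delta)+o(1).$$

The sellers in $(p,\theta)$ are among these non-traders, and they are not rationed. By the definition of $W$, their number is at least $(1-\varepsilon)n\Delta-W\mathbf 1\{p<\theta\}$. Subtract them, and use $n\,\mathbb E\Delta\le AV$, Cauchy–Schwarz and Lemma 1(d):
$$\mathbb E X_\rho\le2\varepsilon AV+\sqrt{C_\varepsilon\Pr[p<\theta]}+o(1).\tag{2}$$

*Step 2: the price is close to the margin.* Suppose that $p>w_n$. Then every cheap seller strictly wants to trade, while only expensive buyers outside $(w_n,p)$ can trade. Hence $X_0$ is at least the number of buyers in $(w_n,p)$. The mirror image of Lemma 1(d) gives
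$$\mathbb EX_0\ge U/(2A)-\sqrt{C_\varepsilon}.$$
Combine this with (2) for $\rho=0$ and $\varepsilon=1/(8A^2)$ to get $U\le V/2+C$. The mirror image is $V\le U/2+C$. Therefore $V\le2C$.

*Step 3: conclusion.* By Markov's inequality and Lemma 1(b),
$$\Pr[p<\theta]\le\Pr\big[w_{n+1}-p>\sqrt\rho/n\big]+\Pr\big[w_{n+1}-\theta\le\sqrt\rho/n\big]\le C/\sqrt\rho .$$
Substitute this and the bound on $V$ into (2). Let $n\to\infty$, then $\rho\to\infty$, then $\varepsilon\to0$. ∎

### 3.4 Rationing near the margin is rare

A seller is **blocked** if he does not trade although the price is above his entire cell. Let $N_\rho$ be the number of blocked sellers in the cells of $\mathcal J_\rho$.

The idea is that if each of two sellers would be blocked on entering a cell alone, then both trade when they enter it together. This creates an extra sale with no extra purchase.

**Lemma 4.** *For every fixed $\rho$, $\mathbb E N_\rho\to0$.*

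*Proof.* *Step 1: from one seller to two.* For a deep seller $z$ and a cell $J$, let $a_{z,J}(v)$ be the $G$-mass of those $y\in J$ for which $z$ is blocked at $v[z\to y]$. Changing one value moves each order statistic by at most one index. So (1) and Cauchy–Schwarz give
$$\big(G(\delta)\,\mathbb EN_\rho\big)^2\le\Big(\mathbb E\sum_{J\in\mathcal J_{\rho+1}}\sum_z a_{z,J}\Big)^2\le\mathbb E|\mathcal J_{\rho+1}|\cdot\mathbb E\sum_{J\in\mathcal J_{\rho+1}}\sum_{z,z'}a_{z,J}\,a_{z',J}.$$
The first factor on the right is bounded by Lemma 1(c). Since $a_{z,J}\le A/n$, the terms with $z=z'$ contribute $O(1/n)$.

To handle the other terms, define a measure on tuples $(v,z,z',y,y')$ by
$$\mu(E)=\mathbb E\sum_{J\in\mathcal J_{\rho+1}(v)}\ \sum_{z\ne z'\text{ deep sellers}}\ \int_J\int_J\mathbf 1_E\;dG(y)\,dG(y').$$
Write
$$u=v[z\to y],\qquad u'=v[z'\to y'],\qquad u''=v[z\to y][z'\to y'].$$
Let $D$ be the set of tuples for which $z$ is blocked at $u$ and $z'$ is blocked at $u'$. It remains to show that $\mu(D)\to0$.

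*Step 2: exceptional tuples.* Give every trader $x$ an independent *spare value*, drawn from his distribution conditioned on being deep. Include these values in the expectation that defines $\mu$. For any profile $v$, let $v^x$ be the profile in which $x$ reports his spare value. For a random $v$, the law of $v^x$ has density at most $A/\delta$ with respect to the law of $v$.

Call $v$ *bad* if some trader $x$ does not trade at $v^x$. Call a deep seller *unlucky at $v$* if he fails to trade at $v$, or at $v^x$ for some other trader $x$. Let $Y\le n$ be the number of unlucky sellers. Union bounds give
$$\Pr[v\text{ is bad}]\le(A/\delta)\eta=o(1),\qquad \mathbb EY\le\eta+2n(A/\delta)\eta=o(n).$$

Let $M=M_{\rho+3}$. The cell $J$ belongs to both $\mathcal J_{\rho+3}(u)$ and $\mathcal J_{\rho+3}(u'')$. Integrating out $y'$ and applying (1) yields
$$\mu(u\text{ is bad})\le A\,\mathbb E\big[M\mathbf 1\{v\text{ is bad}\}\big],\qquad \mu(z'\text{ is unlucky at }u)\le A\,\mathbb E[MY/n].$$
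The second bound also holds for "$z$ is unlucky at $u'$". Applying (1) to both sellers yields
$$\mu(u''\text{ is bad})\le\mathbb E\big[M^2\mathbf 1\{v\text{ is bad}\}\big].$$
All four measures are $o(1)$, by Cauchy–Schwarz and Lemma 1(c).

Finally, the tuples in which some trader's value equals his critical price at $u$ or $u''$ form a null set, because a critical price does not depend on the trader's own value.

*Step 3: every tuple in $D$ is exceptional.* Suppose that a tuple in $D$ avoids all the sets of Step 2.

Seller $z'$ trades at $u$ at the price $p(u)>y'$. So he also trades at $u''$, and $p(u'')=p(u)$. Similarly, $z$ trades at $u'$ at a price above $y$, so he trades at $u''$.

We claim that every trader $x\notin\{z,z'\}$ satisfies
$$P_x(u)>y'\ \Longrightarrow\ P_x(u'')=P_x(u).\tag{3}$$
Indeed, $x$ and $z'$ both trade at $u^x$. Since there is a single price, $P_{z'}(u^x)=P_x(u)>y'$. Hence $z'$ still trades at this price when he reports $y'$, that is, at $(u'')^x$. Trader $x$ also trades at $(u'')^x$, so his critical price there equals this price. This proves (3).

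Now compare the numbers of deals at $u$ and $u''$.

- A seller $x\ne z'$ who trades at $u$ has $P_x(u)=p(u)>y'$. By (3) he trades at $u''$. So does $z'$, and so does $z$, who does not trade at $u$. Thus $u''$ has strictly more sales than $u$.
- A buyer $x$ who trades at $u''$ has value at least $p(u'')>y'$. If $P_x(u)\le y'$, he trades at $u$. Otherwise he trades at $u$ by (3). Thus $u''$ has no more purchases than $u$.

This is a contradiction, so $\mu(D)=o(1)$. ∎

*Proof of Theorem 1.* A seller who witnesses $R$ is counted by $X_\rho$ or by $N_\rho$. A buyer who witnesses $R$ is counted by one of their mirror images. Lemmas 3 and 4 therefore give $\Pr[R]\to0$, contradicting Lemma 2. ∎

### 3.5 Alternatives

One might hope for a shorter proof, showing that a single-price mechanism can never ration a trader because his value is marginal. That statement is false, and its failure lets us improve SBBA's constant.

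**Proposition 1.** *There is a prior-free admissible single-price mechanism whose expected loss in the uniform market tends to $1/16$.*

*Proof.* Break all ties by name, and set $b_{n+1}=-\infty$ and $s_{n+1}=\infty$. If $k\le2$, nobody trades. Otherwise, draw a random order of the traders.

Call a cheap seller *inner* if his value exceeds $b_{k+1}$. The price is $b_{k+1}$ if there is no inner seller, and $\min(b_k,s_{k+1})$ otherwise. For a cheap seller $z$, let $I_z$ be the set of inner sellers other than $z$. Exclude $z$ in the following cases:

- $I_z$ is empty and $z$ is inner;
- $b_k<s_{k+1}$, $|I_z|=2$, and $z$ is the first cheap seller outside $I_z$;
- $b_k<s_{k+1}$, $|I_z|\ge3$, and $z$ is the first cheap seller.

Exclude equally many expensive buyers, starting with buyer $k$ if $b_k<s_{k+1}$ and continuing in the random order. The remaining efficient traders trade.

Individual rationality and budget balance are immediate. For truthfulness, note that a trader who stays efficient cannot change the set of efficient traders, $b_{k+1}$ or $s_{k+1}$.

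A cheap seller with $I_z$ empty has critical price $b_{k+1}$. Any other cheap seller is either excluded whatever he reports, or has critical price $\min(b_k,s_{k+1})$.

If there is no inner seller, an expensive buyer has critical price $b_{k+1}$. Otherwise, let $\beta$ be the minimum of $s_{k+1}$ and the other expensive bids. If he bids below $\beta$, he is either inefficient or he is buyer $k$ with $b_k<s_{k+1}$. In the latter case some seller is excluded, and so is he. Above $\beta$ his bid has no effect, and the price is $\beta$.

In the uniform market, the roles of the holders of $w_{n-1},w_n,w_{n+1}$ are asymptotically independent fair coins, and the expected number of inner sellers is bounded. At most three deals are canceled when $k\ge3$. Only two cases have a non-vanishing loss:

- There is exactly one inner seller and $b_k>s_{k+1}$. Then seller $k$ and a random buyer are excluded.
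- There are at least two inner sellers and $b_k<s_{k+1}$. Then, with probability $1-o(1)$, only buyer $k$ and the first cheap seller are excluded.

Each case has limiting probability $1/8$ and limiting mean loss $1/4$. ∎

## 4 A Two-Price Mechanism

The mechanism has parameters $\lambda>0$ and an integer $K\ge1$. Write $\omega=\lambda/n$. It uses two prices $\ell<h$, and each is used on both sides of the market. It earns $h-\ell$ on each of $K$ deals, and spends $h-\ell$ on each of $K$ others in order to serve traders whose partners withdraw.

### 4.1 Screen the traders

Sort the reports, breaking ties by name. Let $r<n$ be the largest index with $s_{r+1}-b_{r+1}\le\omega$, and put
$$\ell=b_{r+1},\qquad h=s_{r+1}.$$
If there is no such index, or if $h\le\ell$, nobody trades. Otherwise the first $r$ buyers and the first $r$ sellers *survive*. Arrange the survivors in $r$ buyer–seller pairs, in the order of their names.

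Every surviving buyer accepts the price $\ell$, and every surviving seller accepts $h$. A surviving buyer below $h$, or a surviving seller above $\ell$, is *weak*. The other survivors are *strong*, and they accept both prices.

### 4.2 Raise a fund

Set the first $K$ pairs aside as a *reserve*. Scan the following pairs until $K$ pairs with two strong members have been found. If the pairs run out first, nobody trades.

In each of these $K$ pairs, the buyer buys at $h$ and the seller sells at $\ell$. The other scanned pairs are *discarded*. The pairs not yet scanned are *ordinary*.

### 4.3 Post prices

Split the ordinary pairs by position into groups 1 and 2, whose sizes differ by at most one. Let $B_g$ and $S_g$ be the numbers of weak buyers and weak sellers in group $g$.

A pair in group $g$ is posted the price $\ell$ if the *earlier* pairs of its group contain fewer than $B_{3-g}$ weak traders. Otherwise it is posted $h$.

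If both members accept, they trade at that price. Otherwise exactly one member accepts, and we call him an *orphan*. A pair is *insured* if fewer than $K$ *other* ordinary pairs contain a weak trader.

### 4.4 Spend the fund

Suppose that the insured pairs contain $x$ orphan buyers and $y$ orphan sellers. If any pair is insured, then at most $K$ ordinary pairs contain a weak trader. Every orphan has a weak partner, so $x+y\le K$.

- The $x$ orphan buyers, and the buyers of the first $K-x$ reserve pairs, buy at $\ell$.
- The $y$ orphan sellers, and the sellers of the first $K-y$ reserve pairs, sell at $h$.
- Each of the last $\min(x,y)$ reserve pairs trades at $h$ if its buyer is strong.

Nobody else trades.

### 4.5 Analysis

**Theorem 2.** *For all parameters, the mechanism is deterministic and admissible, and uses at most two prices. For every $A$ there is $C_0$ such that, if $\lambda\ge C_0\ln n$ and $C_0\lambda\le K\le\sqrt n$, its expected loss in every $A$-regular market is $O(K\lambda/n)$. The implied constant depends only on $A$.*

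The smallest allowed parameters give loss $O(\log^2n/n)$. The choice $\lambda=\ln n\,\ln\ln n$ and $K=\lceil\lambda\ln\ln n\rceil$ needs no knowledge of $A$, and gives $(\log n)^{2+o(1)}/n$.

*Proof.* **Budget balance and individual rationality.** Section 4.2 makes $K$ deals with surplus $h-\ell$ each. Section 4.4 makes $K$ purchases at $\ell$ and $K$ sales at $h$, which uses exactly this surplus. In every other deal the buyer pays what the seller receives. Everybody trades at a price he accepts.

**Truthfulness.** Consider a buyer; sellers are symmetric. If he survives with some bid, then every bid ranked above $b_{r+1}$ leaves $b_{r+1},\dots,b_n$ unchanged, and so gives the same screening outcome. Hence all his surviving bids give the same outcome. They include all bids above $\ell$ and none below.

It therefore suffices to show that a surviving buyer faces either no offer, or a take-it-or-leave-it offer of $\ell$ or $h$, determined by the other reports.

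- A reserve buyer's offer is determined by the pairs outside the reserve.
- Suppose that his pair is outside the reserve and is preceded by fewer than $K$ non-reserve pairs with two strong members. He is offered $h$ if his partner is strong and at least $K-1$ other non-reserve pairs have two strong members. Otherwise he gets no offer.
- In the remaining case his pair is ordinary. Its group, price and insurance depend only on the other pairs. He is offered that price if his partner accepts it or the pair is insured.

**Loss.** Let $C_0$ and $n$ be large. The loss is at most $n$, so events of probability $O(n^{-2})$ may be ignored.

*Screening.* By a union bound, except with probability $O(n^{-2})$ the profile is typical in the sense of Section 3.1, and every subinterval of $[0,1]$ of length $\omega/4$ contains a buyer and a seller. Then $s_i-b_i$ increases in steps of at most $\omega/2$, from a non-positive number at $i=k$ to more than $\omega$ at $i=n$. Consequently
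$$\omega/2\le h-\ell\le\omega,\qquad r\ge k\ge cn .$$
Moreover $[\ell,h]$ contains $w_n$, so it lies in $[\delta,1-\delta]$.

Condition on any names and values of the non-survivors that give these bounds on $r$, $\ell$ and $h$. The survivors' values are then independent, with buyers truncated to $(\ell,1]$ and sellers to $[0,h)$. Each survivor is weak with probability $\Theta(\omega)$, and this probability is the same for all buyers.

*The fund.* The expected number of discarded pairs is $O(K\omega)$. The scan fails to finish within $2K$ pairs with probability at most $4^K(C\omega)^K=O(n^{-2})$. If it does finish, $\Theta(n)$ ordinary pairs remain, and their values are independent of the scan.

*Posted prices.* The variables $B_1,B_2,S_1,S_2$ are binomial with means $\Theta(\lambda)$, and the means of $B_1$ and $B_2$ differ by $O(\omega)$. By Chernoff's bound, except with probability $O(n^{-2})$,
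$$B_1+B_2+S_1+S_2\le K,\qquad |B_1-B_2|\le\min(S_1,S_2).$$
By the first inequality, every orphan is insured. By the second, group $g$ contains at least $B_{3-g}$ weak traders. So the pairs of group $g$ that are posted $\ell$ contain exactly $B_{3-g}$ weak traders, except that there may be one more if the last of these pairs has two weak members.

Now $x$ is the number of weak sellers posted $\ell$, and $y$ is the number of weak buyers posted $h$. Hence
$$x-y=\#\{\text{weak traders posted }\ell\}-(B_1+B_2).$$
So $|x-y|$ is at most the number of pairs with two weak members, whose expectation is $O(n\omega^2)=O(\lambda\omega)$.

*Summing up.* The optimum is at most $\sum_i(b_i-h)_++\sum_i(h-s_i)_+$. The realized gain is the sum of $b_i-h$ over trading buyers and of $h-s_i$ over trading sellers. Compare the two expressions trader by trader.

- A non-survivor, or a strong survivor who trades, contributes nothing to the difference.
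- A weak survivor contributes at most $\omega$. In expectation there are $O(\lambda)$ of them.
- A strong survivor who does not trade contributes at most 1. He is in a discarded pair, or is one of the $|x-y|$ reserve traders left without a partner, or is in a reserve pair with a weak buyer. In expectation there are $O(K\omega+\lambda\omega)$ such traders.

The total is $O(K\omega)=O(K\lambda/n)$. ∎

## 5 Future Work

1. In the uniform market, the least expected loss of an admissible single-price mechanism is asymptotically between a positive constant and $1/16$. What is its exact value?

2. Theorem 1 uses truthfulness for every outcome of the coins. Can a single-price mechanism that is only truthful in expectation have vanishing loss?

3. Can the logarithmic factors in Theorem 2 be removed while keeping two prices?
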